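\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bell}{\mathcal{T}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Finite-Sample Closed-loop Certificates for Continuous-Time Value Iteration in Systems without Singular Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate value function yields a stabilizing, nearly optimal controller if its Bellman residual is small at every state, but the residual can be evaluated at only finitely many. This paper shows that finitely many evaluations can suffice without any continuity assumption on the approximator. We consider smooth, unconstrained control-affine systems with linear growth, a stage cost of quadratic growth, and no singular minimizers. The approximator is the terminal cost of a sampled-data controller and may be any function between two fixed bounds, which can be enforced by clipping. Finite-horizon problems are solved globally up to a tolerance. Our test evaluates the residual on a net of states and at the end points of half-horizon problems started from them. Suppose the net has small relative spacing $h$ and the relative residuals found are at most $c$. If $\hat c=(\sqrt c+Kh)^2<1$, where $K$ does not depend on the approximator, then the closed loop is exponentially stable from every state of a ball, tolerates small disturbances, and is optimal up to the factor $(1+\hat c)/(1-\hat c)$. Certifying the factor $1+\varepsilon$ in dimension $n$ thus takes $O(\varepsilon^{-n/2}\log(1/\varepsilon))$ finite-horizon problems. For every such system with a quadratically bounded optimal value function, no adaptive or randomized test using bounded horizons achieves a smaller order. Examples show that the result fails if the end points are omitted or if the system has an uncontrollable mode.
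\end{abstract}

\section{Introduction}

Value iteration (VI) approximates the optimal value function of an infinite-horizon problem, and its last iterate then serves as the terminal cost of a finite-horizon controller. The quality of this controller is governed by the Bellman residual, that is, by the change that one more exact iteration would cause. In discrete time, a residual that is small relative to the stage cost implies stability and a suboptimality bound \cite{lincoln,gruene,heydari,granzotto}.

Moreno-Mora and Streif \cite{source} obtained such guarantees in continuous time, for a controller that applies the optimal input of each finite-horizon problem over its whole horizon. Their condition has to hold at every state of a domain, and each evaluation requires the solution of an optimal control problem. For nonlinear systems, they estimate it on validation states and name guarantees from such samples as the main open direction. The difficulty is that the controller minimizes over the approximator. A narrow dip that no sample meets can attract the closed loop and hold it forever.

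Existing methods pass from samples to all states in three ways. Covering arguments use a known modulus of continuity of the function to be verified \cite{bobiti,dawson,siegelmann}. In this spirit, \cite{pan} constructs a policy with relative suboptimality $\varepsilon$ from a Lipschitz value function, using $O(\varepsilon^{-n})$ samples in dimension $n$. Formal verification works with the internal structure of the approximator \cite{liu,taylor}. Statistical validation needs neither, but covers only most states \cite{hertneck,wang}, and a decrease condition that holds at most states does not establish stability \cite{wang}. We know of no sample-based guarantee that covers all initial states and requires no regularity of the approximator.

This work gives such a guarantee for smooth, unconstrained control-affine systems that satisfy standard growth bounds and have no singular minimizers. The controller is that of \cite{source}, with all finite-horizon problems solved globally up to a tolerance. The terminal cost only has to lie between two fixed bounds. We add one step to the usual validation: from each sample, solve the problem over \emph{half} the horizon and evaluate the residual at its end point as well. Theorem~\ref{thm:main} shows that this test certifies exponential stability and a suboptimality bound for all initial states in a ball. Sampling replaces the relative residual $c$ by $(\sqrt c+Kh)^2$, where $h$ is the relative sample spacing and $K$ is independent of the approximator. Hence every $c<1$ can be certified, and the sampling error is of second order when $c$ is small. The same test certifies local input-to-state stability (ISS), which \cite{source} establishes in the linear-quadratic case. Theorem~\ref{thm:complexity} shows that the resulting sample size $\varepsilon^{-n/2}\log(1/\varepsilon)$ is of optimal order among all tests that solve problems of bounded horizon. This holds for every admissible system whose optimal value function is quadratically bounded.

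The test works because any end point that the controller can select is also approached from a neighborhood of the midpoint of the corresponding trajectory, with estimates that do not involve the terminal cost. This is a version of Mather's crossing lemma \cite{mather}, which we prove with the two-sided paraboloid argument of weak KAM theory \cite{fathi}. The underlying semiconcavity estimate is known for systems without singular minimizers \cite{cannarsa}. We also use the idea of Glaeser's inequality \cite{glaeser} and, as in \cite{siegelmann}, samples whose spacing grows with the distance from the origin. The exponent $n/2$ is familiar from max-plus approximation \cite{gaubert}, and the lower bound follows the hidden-bump method of \cite{nemirovski}.

\textit{Notation:} We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\Ball(a,\omega)$ for the closed ball with center $a$ and radius $\omega$. The letter $C$ denotes positive constants that may change from line to line. They depend only on the system, the stage cost, and the fixed parameters $T,b,r,S$ introduced below. They never depend on the terminal cost, the samples, $h$, or $c$.

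\section{Problem Setup and Preliminaries}

We study the system and stage cost
\begin{equation}\label{eq:system}
\dot x=f(x)+G(x)u,\qquad \ell(x,u)=Q(x)+u^\top Ru,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, locally square-integrable inputs, and $R\succ0$.

\begin{asm}\label{asm:growth}
The maps $f$, $G$, and $Q$ are smooth, and there exist $L_f,\underline q,\overline q>0$ such that, for all $x$,
\begin{gather*}
\norm{f(x)}\leq L_f\norm{x},\qquad \norm{G(x)}\leq L_f,\\
\underline q\norm{x}^2\leq Q(x)\leq\overline q\norm{x}^2.
\end{gather*}
\end{asm}

Let $J_\infty(x,u(\cdot))\coloneqq\int_0^\infty\ell\,dt$, and let $V_\infty(x)$ be its infimum over all inputs. We fix a horizon $T>0$ and set $\tau\coloneqq T/2$.

An \emph{arc} of length $s$ is a solution of \eqref{eq:system} on $[0,s]$ together with its input. Its cost is $L=\int_0^s\ell\,dt$. Let $D_s(x,y)$ be the infimal cost of arcs from $x$ to $y$, and call an arc \emph{minimal} if it attains this value. Subarcs of minimal arcs are minimal.

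We use two standard facts on control-affine systems, see, e.g., \cite{trelat}. First, the end point and the cost are smooth functions of $(x(0),u)\in\R^n\times L^2$, and their first two derivatives are bounded on bounded sets. Second, if the initial states converge and the inputs converge weakly in $L^2$, then the states converge uniformly and the cost is lower semicontinuous. Consequently, $D_s$ and $V_\infty$ are attained where finite, and $V_\infty$ is lower semicontinuous.

\begin{asm}\label{asm:regular}
Along every minimal arc of length $\tau$, the linearization of \eqref{eq:system} is controllable. That is, with $\Phi$ its transition matrix,
\begin{equation*}
\Gamma\coloneqq\int_0^\tau\Phi(\tau,t)G(x(t))G(x(t))^\top\Phi(\tau,t)^\top dt\succ0.
\end{equation*}
\end{asm}

This is the absence of singular minimizers, cf.\ \cite{cannarsa} and, for genericity results, \cite{chitour}. It holds, for instance, for systems $q^{(k)}=f_0(x)+G_0(x)u$ with state $x=(q,\dots,q^{(k-1)})$ and invertible $G_0(x)$, because the variation of $q$ can then be prescribed freely.

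The zero arc is minimal, so $A\coloneqq\partial_xf(0)$ and $B\coloneqq G(0)$ form a controllable pair. Let $P\succ0$ be the stabilizing solution of the algebraic Riccati equation for $(A,B,\tfrac12\nabla^2Q(0),R)$.

\subsection*{Value iteration and its residual}

For a terminal cost $F:\R^n\to\R_{\geq0}$, define
\begin{equation*}
\Bell_sF(x)\coloneqq\inf_y\bigl\{D_s(x,y)+F(y)\bigr\}.
\end{equation*}
Dynamic programming gives $\Bell_{s+s'}=\Bell_s\Bell_{s'}$. The scheme of \cite{source} is $\hat V_{j+1}=\Bell_T\hat V_j+e_j$, with approximation errors $e_j$. We use only the final iterate $\hat V=\hat V_i$, and it does not matter how it was obtained. For a fixed $b\geq\norm{P}$, we require it to lie in the class $\mathcal V_b$ of all functions with
\begin{equation}\label{eq:band}
0\leq\hat V(y)\leq b\norm{y}^2,\quad |\hat V(y)-y^\top Py|\leq b\norm{y}^3
\end{equation}
for all $y\in\R^n$. Any approximator can be clipped to these bounds, and the results then apply to the clipped function. Away from the origin, $\hat V$ may be discontinuous everywhere. We set
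\begin{equation*}
W\coloneqq\Bell_T\hat V,\qquad g\coloneqq W-\hat V,\qquad V_1\coloneqq\Bell_T0.
\end{equation*}
The residual $g=\hat V_{i+1}-\hat V_i-e_i$ combines the two errors considered in \cite{source}. We measure both relative to $V_1$, whereas \cite{source} measures $\hat V_{i+1}-\hat V_i$ relative to the running cost of the optimal input, which is at least $V_1$.

An arc of length $s$ from $x$ to $y$ is \emph{$\eta$-optimal for $F$} if $L+F(y)\leq\Bell_sF(x)+\eta$. For $h\in(0,1]$, it is \emph{$h$-accurate} if it is $h^2\norm{x}^2$-optimal for $\hat V$. Both properties are preserved when the arc is replaced by a minimal arc with the same end points.

At each time $kT$, the controller $\kappa$ selects any $h$-accurate arc of length $T$ from $x_k\coloneqq x(kT)$ and applies its input until time $(k+1)T$. Exact minimization, as in \cite{source}, is a special case.

\begin{lem}\label{lem:basic}
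Under Assumptions~\ref{asm:growth} and~\ref{asm:regular}, there exist $\alpha,\gamma>0$ such that, for all $\hat V\in\mathcal V_b$:
\begin{itemize}
\item[(a)] every arc of length $s\geq\tau$ satisfies $\alpha\norm{x(t)}^2\leq L$ for all $t\in[0,s]$;
\item[(b)] $\alpha\norm{x}^2\leq V_1(x)\leq W(x)$, and $\Bell_s\hat V(x)\leq\gamma\norm{x}^2$ for $s\leq T$;
\item[(c)] $|g(x)|\leq C\norm{x}^3$ for $\norm{x}\leq1$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from $|\tfrac{d}{dt}\norm{x}^2|\leq C\ell$ and $\min_t\norm{x(t)}^2\leq L/(\underline q\tau)$. The lower bounds in (b) follow from (a) and $\hat V\geq0$. The upper bound follows by applying the zero input.

For (c), let $K_0\coloneqq R^{-1}B^\top P$. For states in a bounded set, the Riccati equation gives
\begin{equation*}
\begin{aligned}
\ell+\tfrac{d}{dt}x^\top Px&=(u+K_0x)^\top R(u+K_0x)\\
&\quad+O\bigl(\norm{x}^3+\norm{x}^2\norm{u}\bigr).
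\end{aligned}
\end{equation*}
Consider an arc of length $T$ from $x$ with $\norm{x}\leq1$ and $L\leq C\norm{x}^2$. By (a) and \eqref{eq:band}, $L+\hat V(x(T))$ equals $x^\top Px+O(\norm{x}^3)$ plus the integral of the square term. Applying this to nearly optimal arcs and to the arc generated by $u=-K_0x$ yields $W(x)=x^\top Px+O(\norm{x}^3)$. Together with \eqref{eq:band}, this proves (c).
\end{proof}

Let $\theta\coloneqq\sqrt{(\gamma+1)/\alpha}>1$. By Lemma~\ref{lem:basic}, an $h$-accurate arc of length $\tau$ or $T$ from $x$ costs at most $(\gamma+1)\norm{x}^2$ and stays in $\Ball(0,\theta\norm{x})$.

\subsection*{The test}

Fix any $r>0$, which sets the size of the certified region, and let $\bar r\coloneqq2\theta^2r$. A finite set $Z\subset\R^n$ is an \emph{$h$-net} if every $z$ with $h^2\leq\norm{z}\leq\bar r$ has some $z'\in Z$ with $\norm{z'-z}\leq h\norm{z}$.

For each $z\in Z$, compute one $h$-accurate arc of length $\tau$ from $z$, and denote its end point by $y_z$. The test with threshold $c\geq0$ is
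\begin{equation}\label{eq:test}
|g(x)|\leq c\,V_1(x),\quad\forall x\in Z\cup\{y_z:z\in Z\}.
\end{equation}

To count samples, let $\lambda\leq1/6$ and $r''\geq2r'>0$. Take a maximal family of disjoint balls $\Ball(a,\lambda\norm{a})$ with centers in the shell $r'\leq\norm{a}\leq r''$. By maximality, every $z$ in the shell lies within $3\lambda\min\{\norm{z},\norm{a}\}$ of some center $a$. Comparing volumes in the measure $\norm{x}^{-n}dx$ shows that the number of centers is
\begin{equation}\label{eq:count}
\Theta\bigl(\lambda^{-n}\log(r''/r')\bigr).
\end{equation}
For small $h$, the choice $\lambda=h/3$ gives an $h$-net with $O(h^{-n}\log(1/h))$ points.

\section{Main Results}

\subsection{End points of optimal arcs}

The first lemma bounds the cost of moving the end points of a minimal arc. It is a semiconcavity estimate of the type proved in \cite{cannarsa}, and we include the proof to obtain uniform constants. We assume Assumptions~\ref{asm:growth} and~\ref{asm:regular} throughout this section and set $\bar L\coloneqq(\gamma+1)(\bar r+1)^2$.

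\begin{lem}\label{lem:steer}
There exist $M>0$ and $\rho\in(0,1]$ with the following property. Every minimal arc of length $s\in\{\tau,T\}$ from $x$ to $y$ with cost $L\leq\bar L$ has a costate $p(\cdot)$ such that $\norm{p(t)}\leq M\sqrt L$, the pair $(x(\cdot),p(\cdot))$ solves the Hamiltonian system of
\begin{equation*}
H(x,p)=Q(x)+p^\top f(x)-\tfrac14p^\top G(x)R^{-1}G(x)^\top p,
\end{equation*}
and, for $\norm{\xi},\norm{\zeta}\leq\rho$,
\begin{equation}\label{eq:steer}
\begin{aligned}
D_s(x+\xi,y+\zeta)&\leq L+p(0)^\top\xi-p(s)^\top\zeta\\
&\quad+M\bigl(\norm{\xi}^2+\norm{\zeta}^2\bigr).
\end{aligned}
\end{equation}
If $s=T$, then \eqref{eq:steer} also holds for each half of the arc, with the restriction of $p$ as costate.
\end{lem}

\begin{proof}
\textit{Uniform controllability.}
We claim that there is $\sigma>0$ with $\Gamma\succeq\sigma I$ for all minimal arcs of length $\tau$ and cost at most $\bar L$. Otherwise, take a sequence of such arcs, from $x^j$ to $y^j$, with $\lambda_{\min}(\Gamma)\to0$. Along a subsequence, the initial states converge and the inputs converge weakly. The states and the transition matrices, which jointly solve a control-affine system, then converge uniformly. The limit arc, from $x$ to $y$, therefore has a singular Gramian.

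Some minimal arc joins $x$ to $y$. By Assumption~\ref{asm:regular} and the implicit function theorem, applied at that arc, $D_\tau$ is upper semicontinuous at $(x,y)$. The cost of the limit arc is thus at most $\liminf D_\tau(x^j,y^j)\leq D_\tau(x,y)$. So the limit arc is minimal, which contradicts Assumption~\ref{asm:regular}. The bound extends to $s=T$, since the Gramian of an arc dominates that of its second half.

\textit{Costate.}
Let $E$ be the end-point map, so that $\partial_uE\,(\partial_uE)^*$ is the Gramian. The Lagrange multiplier rule gives $\nu\in\R^n$ with $\partial_uL+\nu^\top\partial_uE=0$. Both $\norm{u}_{L^2}$ and $\norm{\nabla Q(x(t))}$ are at most $C\sqrt L$. Hence $\norm{\nu}\leq\sigma^{-1/2}\norm{\partial_uL}\leq C\sqrt L$.

Set $\mathcal H\coloneqq\ell+p^\top(f+Gu)$, and let $p$ solve $\dot p=-\nabla_x\mathcal H$ with $p(s)=\nu$. The multiplier rule then reads $\nabla_u\mathcal H=0$, that is, $u=-\tfrac12R^{-1}G^\top p$. This gives the Hamiltonian system, and Gr\"onwall's inequality gives the bound on $p$.

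\textit{Steering.}
The derivative $\partial_uE$ has a right inverse of norm at most $\sigma^{-1/2}$, and the second derivatives of $E$ are bounded. The implicit function theorem therefore provides a uniform $\rho$ and an input $u+v$ that steers $x+\xi$ to $y+\zeta$, with $\norm{v}_{L^2}\leq C(\norm{\xi}+\norm{\zeta})$. The state deviation $\Delta(t)$ obeys the same bound. Integration by parts shows that the cost changes by $p(0)^\top\xi-p(s)^\top\zeta$ plus the integral of
\begin{equation*}
\mathcal H(x+\Delta,u+v,p)-\mathcal H-\nabla_x\mathcal H^\top\Delta-\nabla_u\mathcal H^\top v,
\end{equation*}
where $\mathcal H$ and its gradients are evaluated along the original arc. Since $x(\cdot)$, $u(\cdot)$, and $p(\cdot)$ are bounded and $\mathcal H$ is quadratic in $u$, this integrand is at most $C(\norm{\Delta}^2+\norm{v}^2)$. This proves \eqref{eq:steer}. The step uses only the Gramian bound and the equations for $p$, so it also applies to both halves.
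\end{proof}

Suppose an arc as in Lemma~\ref{lem:steer} is $\eta$-optimal for some $F$. Inserting \eqref{eq:steer} into the definitions of $\Bell_sF(x+\xi)$ and $\Bell_sF(x)$ gives, for $\norm{\xi},\norm{\zeta}\leq\rho$,
\begin{align}
\Bell_sF(x+\xi)&\leq\Bell_sF(x)+p(0)^\top\xi+M\norm{\xi}^2+\eta,\label{eq:upper}\\
F(y+\zeta)&\geq F(y)+p(s)^\top\zeta-M\norm{\zeta}^2-\eta.\label{eq:lower}
\end{align}
Neither inequality requires any regularity of $F$. Letting $\eta\to0$ in \eqref{eq:upper} and exchanging the two points yields
\begin{equation}\label{eq:lipschitz}
|V(x+\xi)-V(x)|\leq C\bigl(\norm{x}+\norm{\xi}\bigr)\norm{\xi}
\end{equation}
for $V\in\{W,V_1\}$, $\norm{x}\leq\bar r$, and $\norm{\xi}\leq\rho$.

The next lemma shows that half-horizon problems find every end point that the controller can select.

\begin{lem}\label{lem:crossing}
There exists $h_0>0$ such that the following holds for $h\leq h_0$ and $\hat V\in\mathcal V_b$. Consider a minimal $h$-accurate arc of length $T$ from $x$ to $y$, with $0<\norm{x}\leq\theta r$ and midpoint $z\coloneqq x(\tau)$. Then $\norm{x}$, $\norm{y}$, and $\norm{z}$ agree up to a factor $C$. If $\norm{z'-z}\leq h\norm{z}$, then the end point $y'$ of every $h$-accurate arc of length $\tau$ from $z'$ satisfies
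\begin{equation}\label{eq:crossing}
\norm{y'-y}\leq Ch\norm{y}.
\end{equation}
\end{lem}

\begin{proof}
Let $\eta\coloneqq h^2\norm{x}^2$ and $U\coloneqq\Bell_\tau\hat V$, and let $L',L''$ be the costs of the two halves. Since $W=\Bell_\tau U$,
\begin{equation*}
\begin{aligned}
L'+U(z)&\leq L'+L''+\hat V(y)\\
&\leq W(x)+\eta\leq L'+U(z)+\eta.
\end{aligned}
\end{equation*}
Thus the first half is $\eta$-optimal for $U$, and the second half is $\eta$-optimal for $\hat V$.

\textit{Comparable norms.}
We already know that $\norm{y},\norm{z}\leq\theta\norm{x}$. Apply \eqref{eq:lower} to the whole arc, with $\zeta$ in the direction of $p(T)$ and of length $\omega\coloneqq(\rho/\bar r)(\norm{y}+h\norm{x})\leq\rho$. By \eqref{eq:band},
\begin{equation*}
\omega\norm{p(T)}\leq b(\norm{y}+\omega)^2+M\omega^2+\eta\leq C\omega^2.
\end{equation*}
The Hamiltonian vector field vanishes at the origin and is Lipschitz on a ball that contains all state-costate pairs of Lemma~\ref{lem:steer}. Integrating it backward gives
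\begin{equation*}
\norm{x}\leq C\bigl(\norm{y}+\norm{p(T)}\bigr)\leq C\bigl(\norm{y}+h\norm{x}\bigr),
\end{equation*}
so $\norm{x}\leq C\norm{y}$ for small $h_0$. Moreover, $\alpha\norm{y}^2\leq L''\leq\gamma\norm{z}^2+\eta$, so $\norm{y}\leq C\norm{z}$ for small $h_0$.

\textit{Comparable costates.}
We may assume that the arc from $z'$ is minimal. Let $p'$ be its initial costate, and let $\norm{\xi}=h\norm{y}$. Apply \eqref{eq:lower} to the first half, and \eqref{eq:upper} to the second half and to the arc from $z'$. For small $h_0$, all displacements are at most $\rho$, and we obtain
\begin{align*}
U(z'+\xi)&\geq U(z)+p(\tau)^\top(z'-z+\xi)-Ch^2\norm{y}^2,\\
U(z')&\leq U(z)+p(\tau)^\top(z'-z)+Ch^2\norm{y}^2,\\
U(z'+\xi)&\leq U(z')+p'^\top\xi+Ch^2\norm{y}^2.
\end{align*}
Together, these give $(p(\tau)-p')^\top\xi\leq Ch^2\norm{y}^2$. The direction of $\xi$ is arbitrary, so $\norm{p(\tau)-p'}\leq Ch\norm{y}$. The second half and the arc from $z'$ therefore solve the same Hamiltonian system with initial values at distance at most $Ch\norm{y}$. Gr\"onwall's inequality gives \eqref{eq:crossing}.
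\end{proof}

\subsection{Stability and suboptimality from samples}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:growth} and~\ref{asm:regular} hold. There exist $K,h_0>0$, depending only on $f,G,\ell,T,b$, and $r$, with the following property. Let $h\leq h_0$, let $Z$ be an $h$-net, and let $\hat V\in\mathcal V_b$ pass the test \eqref{eq:test} with
\begin{equation*}
\hat c\coloneqq(\sqrt c+Kh)^2<1.
\end{equation*}
Set $\mu\coloneqq1-\hat c$. Then every closed-loop solution under $\kappa$ with $\norm{x_0}\leq r\sqrt\mu$ satisfies, for all $t\geq0$,
\begin{equation}\label{eq:decay}
\norm{x(t)}\leq\frac{\theta^2}{\sqrt\mu}\Bigl(1-\frac{\mu}{\theta^2}\Bigr)^{\lfloor t/T\rfloor/2}\norm{x_0},
\end{equation}
and its cost satisfies
\begin{equation}\label{eq:subopt}
J_\infty\bigl(x_0,u(\cdot)\bigr)\leq\frac{W(x_0)}{1-\hat c}\leq\frac{1+\hat c}{1-\hat c}\,V_\infty(x_0).
\end{equation}
\end{thm}

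\begin{proof}
Note that $c<1$. We decrease $h_0$ and increase $K$ finitely many times. Let $Z^+\coloneqq Z\cup\{x:\norm{x}<h^2\}$. Every $w\in\Ball(0,\bar r)$ lies within $h\norm{w}$ of a point of $Z^+$. By \eqref{eq:test} and Lemma~\ref{lem:basic},
\begin{equation}\label{eq:net}
|g|\leq c'V_1\ \text{ on }Z^+,\qquad c'\coloneqq c+Ch^2.
\end{equation}

\textit{Residual at all end points.}
Let $y$ be the end point of any $h$-accurate arc of length $T$ from $x\in\Ball(0,\theta r)$. We show that
\begin{equation}\label{eq:key}
g(y)+h^2\norm{x}^2\leq\hat c\,V_1(y).
\end{equation}
If $x=0$, then $y=0$ and there is nothing to prove. Otherwise, take a minimal arc from $x$ to $y$ and let $z$ be its midpoint. By Lemma~\ref{lem:crossing}, $\norm{x}\leq C\norm{y}$. Since $V_1(y)\geq\alpha\norm{y}^2$, it suffices, for large $K$, to prove
\begin{equation}\label{eq:goal}
g(y)\leq cV_1(y)+Ch(\sqrt c+h)\norm{y}^2.
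\end{equation}
If $\norm{z}<h^2$, then $\norm{y}\leq Ch^2$, and \eqref{eq:goal} follows from Lemma~\ref{lem:basic}(c).

If $\norm{z}\geq h^2$, choose $z'\in Z$ with $\norm{z'-z}\leq h\norm{z}$ and let $y'\coloneqq y_{z'}$. Then $\norm{y'-y}\leq Ch\norm{y}\leq\norm{y}/4$ by \eqref{eq:crossing}, and $g(y')\leq cV_1(y')$ by \eqref{eq:test}. Near $y'$, we bound $W$ from above by \eqref{eq:upper}, using a minimal $h$-accurate arc of length $T$ from $y'$. We bound $\hat V$ from below by \eqref{eq:lower}, using a minimal arc of length $\tau$ from $z'$ to $y'$. Subtraction yields a vector $\pi$ such that, for $\norm{\zeta}\leq\rho$,
\begin{equation}\label{eq:parabola}
\begin{aligned}
g(y'+\zeta)&\leq cV_1(y')+\pi^\top\zeta\\
&\quad+2M\norm{\zeta}^2+Ch^2\norm{y}^2.
\end{aligned}
\end{equation}

The slope $\pi$ must be small, because otherwise \eqref{eq:parabola} would force a large negative residual at a nearby sample. To make this precise, let $\pi\neq0$ and set
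\begin{equation*}
\omega\coloneqq(\beta\sqrt c+4h)\norm{y},\qquad\beta\coloneqq\min\{\tfrac14,\tfrac{\rho}{2\bar r}\}.
\end{equation*}
As $\norm{y}\leq\bar r/2$, we have $\omega\leq\tfrac12\min\{\norm{y},\rho\}$ for small $h_0$. The point $w\coloneqq y'-\omega\pi/\norm{\pi}$ satisfies $\norm{w}\leq2\norm{y}\leq\bar r$. Hence some $w'\in Z^+$ has $\norm{w'-w}\leq2h\norm{y}\leq\omega/2$. For $\zeta\coloneqq w'-y'$, this gives $\norm{\zeta}\leq3\omega/2\leq\rho$ and $\pi^\top\zeta\leq-\omega\norm{\pi}/2$. Combining \eqref{eq:parabola} with $g(w')\geq-c'V_1(w')$ yields
\begin{equation*}
\tfrac12\omega\norm{\pi}\leq C(c+h^2)\norm{y}^2+5M\omega^2\leq C\omega^2.
\end{equation*}
Therefore $\norm{\pi}\leq C(\sqrt c+h)\norm{y}$.

Now take $\zeta=y-y'$ in \eqref{eq:parabola}. By \eqref{eq:lipschitz}, $V_1(y')\leq V_1(y)+Ch\norm{y}^2$. Since $c\leq\sqrt c$, we obtain \eqref{eq:goal} and hence \eqref{eq:key}.

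\textit{Decrease.}
Define $\Lambda\coloneqq W-\hat cV_1$. By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:sandwich}
\mu\alpha\norm{x}^2\leq\Lambda(x)\leq W(x)\leq\gamma\norm{x}^2.
\end{equation}
Consider an $h$-accurate arc of length $T$ from $x\in\Ball(0,\theta r)$ to $y$, with cost $L$. By \eqref{eq:key}, accuracy, and $V_1(x)\leq L$,
\begin{equation}\label{eq:decrease}
\begin{aligned}
\Lambda(y)&\leq\hat V(y)-h^2\norm{x}^2\leq W(x)-L\\
&=\Lambda(x)+\hat cV_1(x)-L\leq\Lambda(x)-\mu L.
\end{aligned}
\end{equation}

\textit{Stability.}
By \eqref{eq:sandwich}, the set $\mathcal B\coloneqq\{x:\Lambda(x)\leq\mu\gamma r^2\}$ contains $\Ball(0,r\sqrt\mu)$ and lies in $\Ball(0,\theta r)$. By \eqref{eq:decrease}, it is invariant at the sampling instants. Since $L\geq\alpha\norm{x}^2\geq\Lambda(x)/\theta^2$, we have $\Lambda(x_{k+1})\leq(1-\mu/\theta^2)\Lambda(x_k)$. Together with \eqref{eq:sandwich} and the bound $\norm{x(t)}\leq\theta\norm{x_k}$ on $[kT,(k+1)T]$, this gives \eqref{eq:decay}. Summing \eqref{eq:decrease} gives the first inequality in \eqref{eq:subopt}.

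\textit{Suboptimality.}
It remains to show that $W(x_0)\leq(1+\hat c)V_\infty(x_0)$. The residual is unknown along the optimal trajectory, so we reroute this trajectory through the samples.

The bound just proved gives $V_\infty(x_0)\leq\gamma r^2$. Hence an optimal trajectory $x^*(\cdot)$ exists, and it stays in $\Ball(0,\theta r)$. For $k\geq1$, choose $z_k\in Z^+$ within $h\norm{x^*(kT)}$ of $x^*(kT)$. The part of $x^*$ on $[kT-\tau,kT+\tau]$ is a minimal arc. Apply \eqref{eq:steer} to its two halves to move the midpoint to $z_k$ while keeping both ends fixed. The two linear terms cancel, so the cost grows by at most $2Mh^2\norm{x^*(kT)}^2$. These intervals do not overlap. By Lemma~\ref{lem:basic}(a), we thus obtain a trajectory through $z_0\coloneqq x_0,z_1,z_2,\dots$ whose costs $L_k$ on $[kT,(k+1)T]$ satisfy
\begin{equation*}
\textstyle\sum_{k\geq0}L_k\leq(1+2Mh^2/\alpha)\,V_\infty(x_0).
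\end{equation*}
By \eqref{eq:net} and $V_1(z_{k+1})\leq L_{k+1}$,
\begin{equation*}
\begin{aligned}
W(z_k)&\leq L_k+\hat V(z_{k+1})\\
&\leq L_k+c'L_{k+1}+W(z_{k+1}).
\end{aligned}
\end{equation*}
Since $z_k\to0$, summation gives
\begin{equation*}
W(x_0)\leq(1+c')\textstyle\sum_kL_k\leq(1+c+Ch^2)V_\infty(x_0).
\end{equation*}
For large $K$, the last factor is at most $1+\hat c$.
\end{proof}

\begin{rem}
If $|g|\leq cV_1$ holds everywhere for some $c<1$, then the test succeeds on every net, and $\hat c\to c$ as $h\to0$. Errors of size $h^2\norm{x}^2$ in the computed values of $W(x)$ and $V_1(x)$ increase $c$ by at most $2h^2/\alpha$, and so only change $K$. Since the theorem holds for all $\hat V\in\mathcal V_b$ simultaneously, $Z$ may consist of the states used for fitting.
\end{rem}

\begin{rem}
The only nonconstructive step is the Gramian bound $\sigma$ in Lemma~\ref{lem:steer}. Given $\sigma$, the constants $K$ and $h_0$ follow from Assumption~\ref{asm:growth} and bounds on derivatives of $f$, $G$, and $Q$ on a ball. They have to be determined once for the control problem. We have not optimized them, and $K$ may be large.
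\end{rem}

\subsection{Inherent robustness}

The robustness condition in \cite[Lemma~2]{source} compares $\hat V$ at the predicted and the actual end point. For a discontinuous $\hat V$, this difference need not be small. The function $\Lambda$, however, satisfies \eqref{eq:lipschitz}, so no further test is needed.

\begin{crl}\label{crl:iss}
Let the conditions of Theorem~\ref{thm:main} hold, and apply $\kappa$ to the system $\dot x=f(x)+G(x)u+d(t)$ with $\norm{d(t)}\leq\bar d$. There exists $K'$, depending on the same data as $K$, such that $\bar d\leq\mu^{3/2}/K'$ and $\norm{x_0}\leq r\sqrt\mu$ imply, for all $t\geq0$,
\begin{equation*}
\norm{x(t)}\leq\frac{\theta^2}{\sqrt\mu}\Bigl(1-\frac{\mu}{2\theta^2}\Bigr)^{\lfloor t/T\rfloor/2}\norm{x_0}+\frac{K'\bar d}{\mu^{3/2}}.
\end{equation*}
\end{crl}

\begin{proof}
Let $x_k\in\mathcal B$. The applied input is bounded in $L^2$, so Gr\"onwall's inequality bounds the distance between the actual and the predicted state over one horizon by $C\bar d$. For large $K'$, this is at most $\rho$. By \eqref{eq:lipschitz}, \eqref{eq:decrease}, and Young's inequality,
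\begin{equation*}
\begin{aligned}
\Lambda(x_{k+1})&\leq\Lambda(x_k)-\mu\alpha\norm{x_k}^2+C(\norm{x_k}+\bar d)\bar d\\
&\leq\Bigl(1-\frac{\mu}{2\theta^2}\Bigr)\Lambda(x_k)+\frac{C\bar d^2}{\mu}.
\end{aligned}
\end{equation*}
For large $K'$, the last term is at most $\mu^2\gamma r^2/(2\theta^2)$, so $x_{k+1}\in\mathcal B$. Iteration gives
\begin{equation*}
\Lambda(x_k)\leq\Bigl(1-\frac{\mu}{2\theta^2}\Bigr)^k\Lambda(x_0)+\frac{C\bar d^2}{\mu^2}.
\end{equation*}
The claim follows from \eqref{eq:sandwich} and the inter-sample bound $\norm{x(t)}\leq\theta\norm{x_k}+C\bar d$.
\end{proof}

\subsection{Optimal number of samples}

We now compare \eqref{eq:test} with all procedures that access the terminal cost through finite-horizon problems. Here, $\hat V\in\mathcal V_b$ is lower semicontinuous, so that minimizers exist, and $\kappa$ minimizes exactly. Fix $S\geq T$. A \emph{query} is a pair $(z,s)\in\R^n\times[0,S]$. Its answer is $\Bell_s\hat V(z)$ together with all minimizing arcs. For $s=0$, this is the value $\hat V(z)$.

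An \emph{$\varepsilon$-certifier} knows the system and the cost, and may choose its queries adaptively and at random. With probability at least $2/3$, it must
\begin{itemize}
\item accept if $|g|\leq\tfrac\varepsilon4V_1$ on $\R^n$;
\item reject if some closed-loop solution with $\norm{x_0}\leq r/2$ costs more than $(1+\varepsilon)V_\infty(x_0)$.
\end{itemize}
Let $N(\varepsilon)$ be the least worst-case number of queries of an $\varepsilon$-certifier.

\begin{thm}\label{thm:complexity}
Let Assumptions~\ref{asm:growth} and~\ref{asm:regular} hold, and let $V_\infty\in\mathcal V_{b/2}$. Then, as $\varepsilon\to0$,
\begin{equation*}
N(\varepsilon)=\Theta\bigl(\varepsilon^{-n/2}\log(1/\varepsilon)\bigr).
\end{equation*}
The deterministic test \eqref{eq:test} attains this order. The lower bound holds even if $\hat V-V_\infty$ is known to be smooth, with second derivatives bounded independently of $\varepsilon$.
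\end{thm}

The condition on $V_\infty$ holds for large $b$ whenever $V_\infty(x)\leq C\norm{x}^2$ on $\R^n$. Indeed, the computation for Lemma~\ref{lem:basic}(c), carried out on $[0,\infty)$, gives $V_\infty(x)=x^\top Px+O(\norm{x}^3)$ near the origin.

\begin{proof}
\textit{Upper bound.}
Use \eqref{eq:test} with $c=\varepsilon/4$ and $h=\sqrt\varepsilon/(20K)$. Then $\hat c\leq\varepsilon/3$. For small $\varepsilon$, this gives $\sqrt\mu\geq1/2$ and $(1+\hat c)/(1-\hat c)\leq1+\varepsilon$. By Theorem~\ref{thm:main}, the test is an $\varepsilon$-certifier. It needs five queries per net point, and \eqref{eq:count} bounds the number of points.

\textit{Regret.}
The \emph{regret} of an arc from $x$ to $y$ is $\Reg\coloneqq L+V_\infty(y)-V_\infty(x)$. It is nonnegative and additive over subarcs, and it vanishes along infinite-horizon optimal trajectories.

By \cite{lukes}, stabilizability of $(A,B)$ and positive definiteness of the Hessian of $\ell$ at the origin imply the following. Near the origin, the Hamilton--Jacobi--Bellman equation has a $C^2$ solution $V$ with $V(0)=0$, whose feedback $k_\infty\coloneqq-\tfrac12R^{-1}G^\top\nabla V$ is locally exponentially stabilizing. By Lemma~\ref{lem:basic}(a), optimal trajectories from small states remain small and converge to the origin. Hence $V=V_\infty$ on a closed ball $\mathcal N$ around the origin. For arcs in $\mathcal N$, with $v\coloneqq u-k_\infty(x)$, completing the square gives
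\begin{equation}\label{eq:regret}
\dot x=f_\infty(x)+G(x)v,\qquad\Reg=\int v^\top Rv\,dt.
\end{equation}
Here, $f_\infty\coloneqq f+Gk_\infty$ is Lipschitz on $\mathcal N$ and vanishes at the origin. Let $\phi_t$ be its flow.

\textit{Perturbed terminal costs.}
Fix a smooth $\psi:\R^n\to[0,1]$ that is supported in the unit ball and not identically zero. Let $r_0$ be a small constant. For small $\lambda$ and $\lambda\leq\norm{a}\leq r_0$, set $\omega\coloneqq\lambda\norm{a}$ and
\begin{equation*}
\hat V_a\coloneqq V_\infty+e_a,\qquad e_a(y)\coloneqq-\omega^2\psi\bigl((y-a)/\omega\bigr).
\end{equation*}
Then $-\omega^2\leq e_a\leq0$, $\norm{\nabla e_a}\leq C\omega$, and $\norm{\nabla^2e_a}\leq C$. On $\Ball(a,\omega)$, we have $\norm{y}\geq\norm{a}/2\geq\lambda/2$, so $|e_a(y)|\leq4\lambda^2\norm{y}^2\leq8\lambda\norm{y}^3$. Since $V_\infty(y)\geq\alpha\norm{y}^2$, it follows that $\hat V_a\in\mathcal V_b$ for small $\lambda$. The problem with terminal cost $\hat V_a$ amounts to minimizing $\Reg+e_a(y)$.

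Call an arc of length $s\leq S$ \emph{relevant for $a$} if it ends at some $y\in\Ball(a,\omega)$ and has $\Reg\leq\omega^2$. On any final part of such an arc that lies in $\mathcal N$, \eqref{eq:regret} and Gr\"onwall's inequality in backward time give $\norm{x(t)}\leq C\norm{a}$. For small $r_0$, this part cannot reach the boundary of $\mathcal N$, so the whole arc lies in $\mathcal N$. Gr\"onwall's inequality in forward time then gives
\begin{equation}\label{eq:tube}
\norm{y-\phi_s(x(0))}\leq C\sqrt\Reg.
\end{equation}

\textit{Each perturbation causes a loss.}
Fix $\xi_0$ with $\nabla\psi(\xi_0)\neq0$. Let $y_0\coloneqq a+\omega\xi_0$ and $x_0\coloneqq\phi_{-T}(y_0)$, so that $0<\norm{x_0}\leq C\norm{a}\leq r/2$ for small $r_0$. The arc $\phi_t(x_0)$ has zero regret and is therefore minimal. By \eqref{eq:steer} and $V_\infty\in C^2(\mathcal N)$, the least regret from $x_0$ to $y_0+\zeta$ is at most a linear function of $\zeta$ plus $C\norm{\zeta}^2$, for small $\zeta$. The linear function vanishes, because regrets are nonnegative.

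Choose $\zeta=\beta\omega\nabla\psi(\xi_0)$ with a small constant $\beta>0$. The corresponding arc achieves the objective value at most
\begin{equation*}
e_a(y_0)-\beta\omega^2\norm{\nabla\psi(\xi_0)}^2+C\beta^2\omega^2\leq e_a(y_0)-c_1\omega^2
\end{equation*}
for a constant $c_1>0$. Every minimizing arc of length $T$ from $x_0$ thus satisfies $\Reg+e_a(y)\leq e_a(y_0)-c_1\omega^2<0$. In particular, it is relevant for $a$, and \eqref{eq:tube} gives
\begin{equation*}
c_1\omega^2\leq e_a(y_0)-e_a(y)\leq C\omega\norm{y-y_0}\leq C\omega\sqrt\Reg.
\end{equation*}
Hence $\Reg\geq c_2\lambda^2V_\infty(x_0)$ for a constant $c_2>0$. The closed-loop cost is at least $V_\infty(x_0)+\Reg$. With $\lambda\coloneqq\sqrt{2\varepsilon/c_2}$, every $\hat V_a$ must therefore be rejected.

\textit{Each query detects at most one perturbation.}
Suppose that no arc of length $s$ from $z$ is relevant for $a$. Then all such arcs that end in $\Ball(a,\omega)$ have $\Reg>\omega^2$ and $\Reg+e_a(y)>0$. The others have $e_a(y)=0$ and include those with zero regret. So the query $(z,s)$ has the same answer for $\hat V_a$ as for $V_\infty$. By \eqref{eq:tube}, the answers can thus differ only if $\phi_s(z)\in\Ball(a,C_1\lambda\norm{a})$, for a constant $C_1$. By \eqref{eq:count}, there is a set $\mathcal A$ of $\Theta(\lambda^{-n}\log(1/\lambda))$ admissible centers for which these balls are disjoint.

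Run a certifier with at most $N$ queries on $V_\infty$. Each query detects at most one $a\in\mathcal A$, so some $a$ is detected with probability at most $N/|\mathcal A|$. With the same random choices, the runs on $V_\infty$ and on $\hat V_a$ coincide unless $a$ is detected. As $V_\infty$ has zero residual, the two acceptance probabilities must differ by at least $1/3$. Hence $N\geq|\mathcal A|/3$.
\end{proof}

\section{Examples}

\subsection{Validation without end points}

The end points $y_z$ cannot be omitted from \eqref{eq:test}, however many samples are used. Consider $\dot x=u$ with $\ell=x^2+u^2$ and $T=1$. Then $V_\infty(x)=x^2$ and
\begin{equation*}
D_s(x,1)=x^2-1+\frac{e^s}{\sinh s}\bigl(1-e^{-s}x\bigr)^2.
\end{equation*}
In particular, $D_s(1,1)=2\tanh(s/2)$. With $k$ ranging over integers, let
\begin{equation*}
F(x)\coloneqq\min\Bigl\{x^2,\ \inf_{k\geq1}D_k(x,1)\Bigr\}.
\end{equation*}
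Set $\hat V(x)\coloneqq F(x)$ for $x\neq1$ and $\hat V(1)\coloneqq0$. Since $F(x)=x^2$ for $x\leq3/4$ and $0\leq F(x)\leq x^2$, we have $\hat V\in\mathcal V_2$. The operator $\Bell_1$ commutes with infima, so
\begin{align*}
\Bell_1F(x)&=\min\Bigl\{x^2,\ \inf_{k\geq2}D_k(x,1)\Bigr\},\\
W(x)&=\min\{\Bell_1F(x),D_1(x,1)\}=F(x).
\end{align*}
The residual is therefore exactly zero at every $x\neq1$. A validation set drawn from any density reports no error with probability one.

However, $D_1(1,1)\approx0.92<1=\Bell_1F(1)$. From $x=1$, and from an interval around it, the controller with exact minimization steers to $1$. It then returns there after every horizon, so the closed-loop cost is infinite.

The test \eqref{eq:test} detects this. Half-horizon problems started near the midpoint $1/\cosh(1/2)$ of the loop end at $1$, where $g(1)\approx0.92$ exceeds $V_1(1)=\tanh1\approx0.76$.

\subsection{A system with an uncontrollable mode}

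Assumption~\ref{asm:regular} cannot be replaced by stabilizability. Consider $\dot x_1=u$, $\dot x_2=-x_2$ with $\ell=\norm{x}^2+u^2$ and $T=1$, so that $V_\infty(x)=x^\top Px=x_1^2+x_2^2/2$. For $\xi\in(0,1)$ and a positive integer $j$, let $\hat V$ equal $V_\infty-1$ at the points $(1,\xi e^{-k})$, $k=1,\dots,j$, and $V_\infty$ elsewhere. This function is lower semicontinuous and satisfies \eqref{eq:band} with $b=1$.

Since $2\tanh(1/2)<1$, the closed loop from $(1,\xi)$ visits all $j$ points. Its cost is at least $2j\tanh(1/2)$, whereas $V_\infty(1,\xi)\leq3/2$.

A query $(z,s)$ involves $\hat V$ only on the line $x_2=e^{-s}z_2$. Finitely many queries thus distinguish $\hat V$ from $V_\infty$ for only finitely many $\xi$. Any procedure that accepts $V_\infty$ after finitely many queries therefore also accepts terminal costs with arbitrarily large suboptimality.

\section{Conclusion}

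For smooth control-affine systems that satisfy the growth bounds and have no singular minimizers, finitely many finite-horizon problems certify stability, robustness, and near-optimality of the VI controller for all initial states in a ball. The approximator only has to respect two fixed bounds, because the regularity needed to pass from samples to all states comes from the system. The sample size grows exponentially with the state dimension, and Theorem~\ref{thm:complexity} shows that its exponent $n/2$ cannot be improved by other queries of bounded horizon. The analysis relies on globally solved problems and on the freedom to perturb optimal arcs in every direction. It remains open which guarantees survive with local solvers, with input or state constraints, or in the presence of singular minimizers.

\begin{thebibliography}{99}
\bibitem{lincoln} B. Lincoln and A. Rantzer, ``Relaxing dynamic programming,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~8, 2006.
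\bibitem{gruene} L. Gr\"une and A. Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, 2008.
\bibitem{heydari} A. Heydari, ``Stability analysis of optimal adaptive control using value iteration with approximation errors,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~9, 2018.
\bibitem{granzotto} M. Granzotto, R. Postoyan, D. Ne\v{s}i\'c, L. Bu\c{s}oniu, and J. Daafouz, ``Value iteration with stopping criterion: Finite iterations, stability, and near-optimality guarantees,'' arXiv:2606.23229, 2026.
\bibitem{source} F. Moreno-Mora and S. Streif, ``Closed-loop properties of value iteration in continuous time with approximation errors,'' arXiv preprint, Nov. 2026.
\bibitem{bobiti} R. Bobiti and M. Lazar, ``Sampling-based verification of Lyapunov's inequality for piecewise continuous nonlinear systems,'' arXiv:1609.00302, 2016.
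\bibitem{dawson} C. Dawson, S. Gao, and C. Fan, ``Safe control with learned certificates: A survey of neural Lyapunov, barrier, and contraction methods,'' arXiv:2202.11762, 2022.
\bibitem{siegelmann} R. Siegelmann, F. Paganini, and E. Mallada, ``Stability analysis and data-driven verification via recurrent Lyapunov functions,'' arXiv:2608.26447, 2026.
\bibitem{pan} S. Pan, A. Castellano, and E. Mallada, ``Data-driven MPC with adaptively sampled non-expert demonstrations: Performance guarantees and sample complexity,'' arXiv:2609.22828, 2026.
\bibitem{liu} J. Liu, ``Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton-Jacobi-Bellman equations,'' arXiv:2603.19545, 2026.
\bibitem{taylor} ``Learning controllers with certified regions of attraction via fitted value iteration and second-order Taylor bounds,'' arXiv:2612.42447.
\bibitem{hertneck} M. Hertneck, J. K\"ohler, S. Trimpe, and F. Allg\"ower, ``Learning an approximate model predictive controller with guarantees,'' \emph{IEEE Control Syst. Lett.}, vol.~2, no.~3, 2018.
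\bibitem{wang} A. A. Wang, K. Margellos, and M. Cannon, ``Stability certification for approximate nonlinear model predictive control,'' arXiv:2611.18401, 2026.
\bibitem{mather} J. N. Mather, ``Action minimizing invariant measures for positive definite Lagrangian systems,'' \emph{Math. Z.}, vol.~207, 1991.
\bibitem{fathi} A. Fathi, \emph{Weak KAM Theorem in Lagrangian Dynamics}, lecture notes, 2008.
\bibitem{cannarsa} P. Cannarsa and L. Rifford, ``Semiconcavity results for optimal control problems admitting no singular minimizing controls,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~25, no.~4, 2008.
\bibitem{glaeser} G. Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Ann. Inst. Fourier}, vol.~13, no.~2, 1963.
\bibitem{gaubert} S. Gaubert, W. McEneaney, and Z. Qu, ``Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms,'' in \emph{Proc. IEEE Conf. Decis. Control and Eur. Control Conf.}, 2011.
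\bibitem{nemirovski} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{trelat} E. Tr\'elat, ``Some properties of the value function and its level sets for affine control systems with quadratic cost,'' \emph{J. Dyn. Control Syst.}, vol.~6, no.~4, 2000.
\bibitem{chitour} Y. Chitour, F. Jean, and E. Tr\'elat, ``Singular trajectories of control-affine systems,'' \emph{SIAM J. Control Optim.}, vol.~47, no.~2, 2008.
\bibitem{lukes} D. L. Lukes, ``Optimal regulation of nonlinear dynamical systems,'' \emph{SIAM J. Control}, vol.~7, no.~1, 1969.
\end{thebibliography}

\end{document}
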